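\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eoe}{\hfill$\lozenge$}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rLZ}{\rho_{\mathrm{LZ}}}
\newcommand{\CA}{C_{\mathrm{AVC}}}
\newcommand{\CF}{C_{\mathrm{F}}}
\newcommand{\GF}{\Gamma_{\mathrm{F}}}

\allowdisplaybreaks

\begin{document}

\title{Capacity of Symbol-Wise Channels with an Individual\\ Noise Sequence of Bounded Lempel--Ziv Complexity}
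\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite-alphabet channel that is memoryless given an individual noise sequence, which is chosen without knowledge of the message or the key. Merhav recently gave a coding theorem in this setting. Its direct part requires a symbol-wise invertible channel and a noise set closed under block permutations, and its converse requires a block finite-state decoder. We determine the capacity with shared randomness for every symbol-wise channel, with no restriction on the decoder. The noise set may be permutation-closed (with a convergent set of types), the classical Lempel--Ziv (LZ) ball of radius $\rho>0$, which was left open, or an intersection of the two. For the LZ ball we also determine the feedback capacity and prove strong converses. The general formulas are multi-letter. For an invertible channel with $\alpha$ input letters and noise in the LZ ball, both reduce to
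\[
\max\{\log\alpha-\rho,\ \CA\},
\]
where $\CA$ is the randomized-code capacity under unconstrained noise. In that case deterministic codes without feedback achieve every smaller rate with vanishing average error, while at every larger rate the error tends to one even with feedback and shared randomness. Examples show that feedback can help for non-invertible channels, and that shared randomness can help for permutation-closed noise sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and Motivation}

Suppose that a channel acts as $y_t=f(x_t,v_t)$, and that all we know about the noise $v^n$ is that it is compressible. In the framework of Ziv and Lempel~\cite{ZL78}, this means that $v^n$ belongs to the \emph{LZ ball}
\begin{equation}
\label{eq:ball}
\calL_n(\rho)\dfn\{v^n:\ \rLZ(v^n)\le\rho\},
\end{equation}
where $\rLZ$ is the LZ78 complexity of the whole sequence. We ask for the largest rate of reliable communication.

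Merhav~\cite{M26} associated a maximin expression $C_k(\calN)$ with every noise set $\calN$. He showed that it bounds the rate of deterministic codes with block finite-state decoders. He also gave randomized codes that approach it when $f(\cdot,v)$ is a bijection for each $v$ and $\calN$ is closed under permutations of $k$-blocks. Four questions were left open there: achievability for the ball~\eqref{eq:ball}, which is not permutation-closed; the converse for unrestricted decoders; the need for shared randomness; and the effect of feedback.

We address all four. A new capacity formula is needed for this purpose, since $C_k(\calN)$ can be far below the capacity once the decoder is unrestricted (Section~\ref{sec:compare}).

\subsection{Main Contributions}

Throughout, the alphabets are finite, the channel is memoryless given the noise, the noise is oblivious, and $\rho>0$. The error probability is averaged over the messages and maximized over the noise set.

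\medskip\noindent
\textbf{1. A localization inequality (Theorem~\ref{thm:local}).}
If a sequence is cut into $o(\log n)$ segments of equal length, the segments can be encoded \emph{separately}, by one fixed code, in a total of $n\rLZ(v^n)+o(n)$ bits. This property takes over the role of permutation closure.

\medskip\noindent
\textbf{2. A general coding theorem (Theorems~\ref{thm:converse} and~\ref{thm:direct}).}
Let the noise have LZ complexity at most $\rho$, and let its $k$-block type lie in a prescribed set that converges to a set $\calQ$. For every symbol-wise channel, invertible or not, deterministic or not, the capacity with shared randomness is
\begin{equation}
\label{eq:preview}
C(\calQ,\rho)=\sup_\mu\ \inf_{m,\,V^m}\ \int\frac1m I(X^m;Y^m)\,\mu(dP).
\end{equation}
Here $X^m$ has independent $k$-blocks of law $P$, and $V^m$ has entropy at most $m\rho$ and mean type in $\calQ$. The converse holds for all decoders, and it is strong if $\calQ$ is convex. A key of $2\log n$ bits suffices, and no key is needed if the channel is not symmetrizable. Permutation-closed sets correspond to $\rho>\log|\calV|$.

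\medskip\noindent
\textbf{3. Feedback (Theorem~\ref{thm:feedback}).}
For the LZ ball and every symbol-wise channel, we give a multi-letter formula for the capacity with feedback and shared randomness, with a strong converse.

\medskip\noindent
\textbf{4. Explicit formulas for the LZ ball (Theorems~\ref{thm:invertible} and~\ref{thm:revealing}).}
For the whole class of symbol-wise invertible channels of~\cite{M26}, the capacity is $\max\{\log\alpha-\rho,\CA\}$, with or without feedback and with or without a key. For deterministic channels in which the input and output determine the noise, we obtain single-letter formulas for both capacities with shared randomness. In this second class feedback can strictly help.

\subsection{Related Work}

The closest work is~\cite{M26}. Its converse covers arbitrary noise sets and channels with memory, which ours does not, but it restricts the decoder. Section~\ref{sec:compare} compares the rates. Three other lines of work are relevant.

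\medskip\noindent
\emph{(i) Additive channels.}
Shayevitz and Feder~\cite{SF09}, Lomnitz and Feder~\cite{LF1}, and Misra and Weissman~\cite{MW} use feedback to attain $\log\alpha$ minus the empirical entropy or the compressibility of an individual modulo-additive noise sequence. Without feedback, $\log\alpha-\frac1n\log|\calN|$ is the optimal rate of randomized codes for any additive noise set; see Bauwens and Zimand~\cite{BZ}, and see Langberg~\cite{Langberg} for deterministic codes over binary oblivious channels. Thus the term $\log\alpha-\rho$ is familiar in the additive case, and our contribution concerns general channels. Houri, Merhav, and Sabag~\cite{HMS} recently found the feedback capacity for real additive deterministic noise of bounded power.

\medskip\noindent
\emph{(ii) Arbitrarily varying channels (AVCs).}
Without the complexity constraint, \eqref{eq:preview} reduces to a maximin formula of the classical kind~\cite{BBT60,CN88a}. We use Ahlswede's elimination technique~\cite{Ahlswede78} and the theorem of Csisz\'ar and Narayan~\cite{CN88}. Decoding with the metric of the worst channel in a convex set, and maximizing over several such metrics, are ideas from~\cite{CN95,AZ10}. The schemes of~\cite{ESSG10,LF2} handle non-additive channels by adapting the rate through feedback. They compete with empirical or block-coding benchmarks and do not give the capacity of the LZ ball.

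\medskip\noindent
\emph{(iii) Games with bounded entropy.}
Neyman and Okada~\cite{NO00} showed that the value of a repeated game with an entropy-limited player is an envelope of one-shot values. The formulas of Theorem~\ref{thm:revealing} have that form and use the same chain-rule idea.

\subsection{Paper Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:lz} relates the LZ ball to noise laws of bounded entropy. Section~\ref{sec:capacity} proves the converse, the achievability, and the feedback theorem. Section~\ref{sec:explicit} derives the explicit formulas, and Section~\ref{sec:discussion} contains comparisons, counterexamples, and open problems.

\section{Model, Notation, and Background}
\label{sec:model}

\subsection{Channel Model and Problem Formulation}

\noindent\textbf{Notation.}
The input, output, and noise alphabets $\calX,\calY,\calV$ have sizes $\alpha,\beta,\nu$. Logarithms are binary, $h_2$ is the binary entropy, and $\|\cdot\|$ is total variation distance. An integer $k\ge1$ is fixed, and the lengths $n,m,L$ are multiples of $k$. The \emph{type} $T(\cdot)$ of a sequence is the empirical law of its non-overlapping $k$-blocks.

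\medskip\noindent\textbf{Channel.}
Given the inputs and the noise, $y_t$ is drawn from $W(\cdot|x_t,v_t)$ independently of the past. The channel is \emph{deterministic} if $y_t=f(x_t,v_t)$ for some function $f$.

\begin{definition}[Two classes of channels]
A deterministic channel is \emph{symbol-wise invertible} if $f(\cdot,v):\calX\to\calY$ is a bijection for every $v$. It is \emph{noise-revealing} if $f(x,\cdot)$ is one-to-one for every $x$.
\end{definition}

\noindent\textbf{Noise sets.}
The LZ78 parsing cuts $v^n$ into $c=c(v^n)$ phrases, each being the shortest string that is not an earlier phrase. The last phrase may repeat an earlier one. We set $\rLZ(v^n)\dfn(c\log c)/n$, and recall that $c=O(n/\log n)$ uniformly~\cite{ZL78}. For $\rho>0$ and a non-empty set $\calQ_n$ of types of length-$n$ sequences, let
\begin{equation}
\label{eq:noise}
\calN_n\dfn\{v^n:\ T(v^n)\in\calQ_n,\ \rLZ(v^n)\le\rho\}.
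\end{equation}
We let $n\to\infty$ along a sequence on which $\calQ_n$ converges to a compact set $\calQ$ in the Hausdorff metric. By compactness, every sequence of lengths has such a subsequence.

If $\rho>\log\nu$, the LZ constraint is void for large $n$ (Lemma~\ref{lem:ziv}), and \eqref{eq:noise} is an arbitrary set closed under $k$-block permutations. If $k=1$ and all types are allowed, it is the ball $\calL_n(\rho)$.

\medskip\noindent\textbf{Codes.}
A code of rate $R>0$ has $M\ge2^{nR}$ messages and a random key $\omega$ known at both ends. The input $x_t$ is a function of the message $w$ and of $\omega$, and also of $y^{t-1}$ if there is feedback. The decoder is any function of $(y^n,\omega)$. A code without a key is \emph{deterministic}. Let $e(w,v^n)$ be the error probability, averaged over the key and the channel, and put
\[
P_e\dfn\max_{v^n\in\calN_n}\frac1M\sum_w e(w,v^n).
\]
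A rate is achievable if $P_e\to0$ for some sequence of codes of that rate.

\subsection{Block Channels}

For a law $Q$ on $\calV^m$, define $h(Q)\dfn H(Q)/m$, $\bar Q\dfn\E_Q T(V^m)$, and
\[
W_Q(y^m|x^m)\dfn\sum_{v^m}Q(v^m)\prod_{t=1}^m W(y_t|x_t,v_t).
\]
A \emph{strategy} $s$ is a list of maps $s_t:\calY^{t-1}\to\calX$, $t\le m$. We write $W_Q(y^m|s)$ for the above expression at $x_t=s_t(y^{t-1})$. Input words are the strategies that ignore the outputs.

For a law $\Pi$ on input words or on strategies, $I(\Pi,Q)$ is the mutual information across $W_Q$. It is concave in $\Pi$ and convex in $Q$. Let $\Gamma(Q)$ and $\GF(Q)$ be the maxima of $I(\Pi,Q)/m$ over laws on input words and on strategies, respectively. The dual formula for capacity~\cite{CK} reads
\begin{equation}
\label{eq:dual}
m\GF(Q)=\min_q\max_s D\bigl(W_Q(\cdot|s)\,\|\,q\bigr),
\end{equation}
and likewise for $\Gamma$ with input words. Taking products of minimizers $q$ shows that $m\GF$ is subadditive under products of noise laws.

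For a law $P$ on $\calX^k$ and a probability measure $\mu$ on the set of such laws, put
\[
J(P,Q)\dfn\frac1m I(P^{m/k},Q),\qquad J(\mu,Q)\dfn\int J(P,Q)\,\mu(dP).
\]
For a product of noise laws, each of $h(Q)$, $\bar Q$, and $J(P,Q)$ is the length-weighted average over the factors.

\subsection{Two Known Results}

The channel is \emph{symmetrizable} if there is a channel $U(v|x')$ such that
\begin{equation}
\label{eq:sym}
\sum_v W(y|x,v)U(v|x')=\sum_v W(y|x',v)U(v|x)\quad\text{for all }x,x',y.
\end{equation}
Let $\CA\dfn\min_\tau\Gamma(\tau)$, where $\tau$ ranges over laws on $\calV$. By~\cite[Theorem~1]{CN88}, if $W$ is not symmetrizable, then $\CA>0$, and deterministic codes without feedback achieve every $R<\CA$ for the noise set $\calV^n$.

We also use the Chernoff bound in the following form: for a binomial variable $Z$,
\begin{equation}
\label{eq:chernoff}
\Pr\{Z\ge z\}\le2^{-z}\quad\text{whenever }z\ge6\,\E Z.
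\end{equation}

\section{The LZ Ball and Noise of Bounded Entropy}
\label{sec:lz}

\subsection{A Localization Inequality}

An LZ phrase may refer to any part of the past, so a segment of the sequence cannot be recovered from its own share of the LZ code. However, the dictionary, viewed as an \emph{unordered} set, is a tree and takes only $O(c)$ bits to describe, as in the level-order encoding of trees~\cite{Jacobson}. Since $c=O(n/\log n)$, we can afford to attach a copy of it to each of $o(\log n)$ segments.

\begin{theorem}[Localization]
\label{thm:local}
For every $L\le n$ there is a function $\ell:\calV^L\to[0,\infty)$ with $\sum_u2^{-\ell(u)}\le1$ and the following property. If $v^n$ is any sequence with $c$ phrases, and $u_1,\dots,u_B$ are non-overlapping segments of $v^n$ of length $L$, then
\begin{equation}
\label{eq:local}
\sum_{b=1}^B\ell(u_b)\le c\log c+B\,[\nu(c+1)+3\log n].
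\end{equation}
\end{theorem}

\begin{proof}
Let $\calD$ be a finite prefix-closed set of words, including the empty word. Visit its words in breadth-first order, and record for each which of its $\nu$ one-letter extensions lie in $\calD$. This is a prefix code of length $\nu|\calD|$, so $\sum_{\calD}2^{-\nu|\calD|}\le1$.

A \emph{description} consists of such a set with $|\calD|\ge2$, two integers $j,r\in\{1,\dots,n\}$, and a list of $j$ non-empty words of $\calD$. Give it the weight
\[
2^{-\nu|\calD|}\,n^{-2}\,(|\calD|-1)^{-j}.
\]
The total weight is at most one. A description \emph{produces} $u\in\calV^L$ if $u$ occurs at position $r$ in the concatenation of the listed words. Let $2^{-\ell(u)}$ be the total weight of the descriptions that produce $u$. Each description produces at most one word, so the Kraft inequality holds.

Now let $\calD$ consist of the phrases of $v^n$ and the empty word. It is prefix-closed, and $|\calD|\le c+1$. If $u_b$ meets $c_b$ phrases, listing them gives
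\[
\ell(u_b)\le\nu(c+1)+2\log n+c_b\log c.
\]
In particular $\ell$ is finite, since every word is a segment of some $v^n$. Among the phrases meeting a segment, only the first can also meet an earlier segment. Hence $\sum_bc_b\le c+B$, and \eqref{eq:local} follows.
\end{proof}

The case $B=1$, $L=n$ gives the familiar bound
\begin{equation}
\label{eq:size}
|\calL_n(\rho)|\le2^{n\rho+o(n)}.
\end{equation}

\subsection{Random Noise Inside the Noise Set}

For the opposite direction we need a standard form of Ziv's inequality (cf.~\cite{ZL78}), whose short proof we include.

\begin{lemma}[Ziv's inequality]
\label{lem:ziv}
Fix $m$, and let $\hat Q$ be the empirical law of the first $\lfloor n/m\rfloor$ non-overlapping $m$-blocks of $v^n$. Then $\rLZ(v^n)\le h(\hat Q)+o(1)$, uniformly in $v^n$.
\end{lemma}

\begin{proof}
Let $l_i$ be the length of phrase $i$, and let $g_i$ be the product of $\hat Q$ over the $m$-blocks contained in that phrase. For a given length and a given starting position modulo $m$, this product sums to at most $\nu^{2m}$ over all words. No word is a phrase more than twice, so $\sum_ig_i/[l_i(l_i+1)]\le2m\nu^{2m}$. By Jensen's inequality,
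\[
c\log c\le-\sum_i\log g_i+2c\log(1+n/c)+c\log(2m\nu^{2m}).
\]
The first term on the right is at most $nh(\hat Q)$, and the others are $o(n)$.
\end{proof}

\begin{lemma}[Embedding]
\label{lem:embed}
Let $Q$ be a law on $\calV^m$ with $\bar Q\in\calQ$ and $h(Q)<\rho$. For every sufficiently small $\theta>0$, there is a random sequence $V^n$ whose first $N=\lfloor(1-\theta)n/m\rfloor$ blocks of length $m$ are independent with law $Q$, and such that $\Pr\{V^n\in\calN_n\}\to1$.
\end{lemma}

\begin{proof}
Choose $\tau_n\in\calQ_n$ with $\tau_n\to\bar Q$, and draw the first $N$ blocks. For $a\in\calV^k$, the number of their $k$-blocks equal to $a$, divided by $n/k$, tends in probability to $(1-\theta)\bar Q(a)$. It is zero if $\bar Q(a)=0$. With probability tending to one, it is therefore at most $\tau_n(a)$ for all $a$. In that case complete the sequence to one of type $\tau_n$, and otherwise complete it arbitrarily.

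The empirical law of the $m$-blocks of $V^n$ is a mixture of a law tending to $Q$ and another law, with weights tending to $1-\theta$ and $\theta$. By Lemma~\ref{lem:ziv},
\[
\rLZ(V^n)\le h(Q)+\theta\log\nu+h_2(\theta)+o(1)
\]
in probability. This is below $\rho$ when $\theta$ is small.
\end{proof}

\section{Channel Capacity}
\label{sec:capacity}

\subsection{Capacity Definition and Converse}

\begin{definition}[Capacity formula]
\label{def:cap}
Let $\calA$ be the set of all laws $Q$ on $\calV^m$, for all multiples $m$ of $k$, such that $\bar Q\in\calQ$ and $h(Q)\le\rho$. Define
\begin{equation}
\label{eq:cap}
C(\calQ,\rho)\dfn\sup_\mu\inf_{Q\in\calA}J(\mu,Q).
\end{equation}
For the LZ ball we write $C(\rho)$.\eoe
\end{definition}

For a law $\tau$ on $\calV^k$, let $\tau^{[m]}$ be the law of a single $\tau$-distributed block repeated $m/k$ times. Its mean type is $\tau$, and its entropy is at most $k\log\nu$. Thus $\calA$ is non-empty. We precede the converse by three lemmas.

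\begin{lemma}[Continuity]
\label{lem:cont}
Let $\psi(d)\dfn3h_2(\min\{d,\frac12\})+2d\log(\alpha\beta)$.
\begin{enumerate}[(a)]
\item $|J(P,Q)-J(P',Q)|\le\psi(\|P-P'\|)$ for all $P,P',Q$.
\item If $\Pi_P$ is uniform on the words of $\calX^m$ of type $P$, then, for all $Q$ on $\calV^m$,
\[
I(\Pi_P,Q)/m\le J(P,Q)+\psi\bigl(\sqrt{k\alpha^k/m}\bigr).
\]
\item For every $\epsilon>0$ there is $\delta>0$ with the following property. If $Q$, of any length, has $h(Q)\le\rho+\delta$ and $\bar Q$ within distance $\delta$ of $\calQ$, then some $Q'\in\calA$ has $h(Q')<\rho$ and $J(P,Q')\le J(P,Q)+\epsilon$ for all $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that two random words of length $m$ over an alphabet of size $z$ differ in an expected fraction at most $d$ of the positions. By Fano's inequality, their entropies differ by at most $m[h_2(\min\{d,\frac12\})+d\log z]$. Channel outputs can be coupled to agree wherever the input and the noise agree. Hence, changing an expected fraction $d$ of the input or of the noise changes $I(X^m;Y^m)$ by at most $m\psi(d)$. Blockwise maximal coupling now gives (a).

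For (b), draw $X^m$ from $P^{m/k}$, and move it to a uniformly chosen word of type $P$ among those that differ from it in the fewest $k$-blocks. By symmetry the result has law $\Pi_P$. The expected fraction of changed blocks is $\E\|T(X^m)-P\|\le\sqrt{k\alpha^k/m}$.

For (c), take $\tau\in\calQ$ with $\|\bar Q-\tau\|\le\delta\le\frac12$. Pass every $k$-block of the noise through the transition kernel of a maximal coupling of $\bar Q$ and $\tau$. The resulting law $Q_1$ satisfies $\bar Q_1=\tau$ and
\[
h(Q_1)\le\rho_1\dfn\rho+\delta+h_2(\delta)+\delta\log\nu,\qquad J(P,Q_1)\le J(P,Q)+\psi(\delta).
\]
Fix a rational $\theta\in(0,1)$ with $\theta\log\alpha\le\epsilon/2$. Then choose $\delta$ so that $\psi(\delta)\le\epsilon/2$ and $(1-\theta)\rho_1<\rho$. Let $Q'$ be the product of a power of $Q_1$ and of $\tau^{[m']}$, where the last factor occupies a fraction $\theta$ of the total length. For large $m'$, this law has the required properties.
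\end{proof}

\begin{lemma}[Symmetrization]
\label{lem:perm}
Let $\pi$ be a uniformly random permutation of the $m/k$ blocks, and let $Q_\pi$ be the law $Q$ with its blocks so permuted. For a law $\Pi$ on $\calX^m$, let $\mu_\Pi$ be the law of $T(X^m)$. Then
\[
\E_\pi I(\Pi,Q_\pi)\le m\,[J(\mu_\Pi,Q)+\eta_m],
\]
where $\eta_m\to0$ does not depend on $\Pi$ or $Q$.
\end{lemma}

\begin{proof}
We have $I(\Pi,Q_\pi)=I(\Pi_{\pi^{-1}},Q)$. By concavity, its mean is at most $I(\sum_P\mu_\Pi(P)\Pi_P,Q)$. Conditioning on the input type lowers this quantity by at most $\alpha^k\log(m+1)$. Now apply Lemma~\ref{lem:cont}(b).
\end{proof}

The third lemma adapts the classical strong converse for memoryless channels with feedback (see~\cite{Wolfowitz}).

\begin{lemma}[Strong converse for one noise law]
\label{lem:strong}
Let $\bar Q\in\calQ$ and $h(Q)<\rho$. Then $P_e\to1$ for codes without feedback if $R>\Gamma(Q)$, and for codes with feedback if $R>\GF(Q)$.
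\end{lemma}

\begin{proof}
We treat the feedback case, the other being identical with input words as strategies. Take $\gamma$ with $\GF(Q)<\gamma<R$. Use the noise of Lemma~\ref{lem:embed}, with $\gamma+\theta\log\beta<R$, and let $q$ attain~\eqref{eq:dual}. Given $w$, $\omega$, and the earlier outputs, the encoder follows some strategy $S_j$ in block $j$. Let $Y_{(j)}$ be the output of that block, and put
\[
Z\dfn\sum_{j=1}^N\log\frac{W_Q(Y_{(j)}|S_j)}{q(Y_{(j)})}.
\]
The terms take finitely many values, and each has conditional mean at most $m\GF(Q)$ given the past. By Azuma's inequality, $\Pr\{Z>n\gamma\}\to0$, uniformly over codes.

An output $y^n$ with $Z\le n\gamma$ has probability at most $2^{n\gamma}q^N(y^{Nm})$ given $(w,\omega)$. For each key, every $y^n$ is decoded to only one message. The probability of correct decoding is therefore at most $o(1)+2^{n\gamma}\beta^{n-Nm}/M$, which tends to zero. Since $\Pr\{V^n\in\calN_n\}\to1$, the lemma follows.
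\end{proof}

\begin{theorem}[Converse for arbitrary decoders]
\label{thm:converse}
Consider any channel $W$, the noise sets~\eqref{eq:noise}, and codes of rate $R$ without feedback and with an arbitrary key. Write $C=C(\calQ,\rho)$.
\begin{enumerate}[(a)]
\item We have $(1-P_e)R\le C+o(1)$.
\item Suppose that the codewords are distinct for each key. Suppose also that, for every $v^n\in\calN_n$, the receiver can estimate the transmitted codeword with expected symbol-error frequency at most $d\le1-1/\alpha$. Then
\[
R\le C+h_2(d)+d\log(\alpha-1)+o(1).
\]
\item If $\calQ$ is convex, then $C=\inf_{Q\in\calA}\Gamma(Q)$, and $R>C$ implies $P_e\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: A finite family of noise laws.}
Fix $\epsilon>0$. By Lemma~\ref{lem:cont}(a) and the Arzel\`a--Ascoli theorem, the functions $J(\cdot,Q)$, $Q\in\calA$, form a totally bounded set in the uniform norm. Apply Lemma~\ref{lem:cont}(c) to the members of a finite $\epsilon$-net. We obtain a finite set $\calF\subset\calA$, with $h<\rho$ on $\calF$, such that each $Q\in\calA$ has a $Q'\in\calF$ with
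\begin{equation}
\label{eq:net}
J(P,Q')\le J(P,Q)+2\epsilon\quad\text{for all }P.
\end{equation}
Passing to powers, we may assume that all members of $\calF$ have the same length $m$, and that $\eta_m\le\epsilon$. Permuting blocks changes neither $h(Q)$ nor $\bar Q$. Choose $\theta$ with $\theta\log\beta<\epsilon$, small enough for Lemma~\ref{lem:embed} to apply to the finitely many laws $Q_\pi$, $Q\in\calF$.

\medskip\noindent\textbf{Step 2: Noise matched to the code.}
Given a code, let $\Pi$ be the average of the laws of the first $N$ input blocks of length $m$, under a uniform message and the random key. By \eqref{eq:cap} and~\eqref{eq:net}, some $Q\in\calF$ has $J(\mu_\Pi,Q)\le C+2\epsilon$. By Lemma~\ref{lem:perm}, some $\pi$ has $I(\Pi,Q_\pi)\le m(C+3\epsilon)$.

Draw the noise of Lemma~\ref{lem:embed} for $Q_\pi$, independently of $(w,\omega)$. The first $N$ blocks form a memoryless channel, so for large $n$,
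\begin{equation}
\label{eq:info}
I(w;Y^n|\omega)\le I(X^n;Y^n)\le N\,I(\Pi,Q_\pi)+(n-Nm)\log\beta\le n(C+4\epsilon).
\end{equation}

\medskip\noindent\textbf{Step 3: Fano's inequality.}
Under this noise the error probability is at most $P_e+o(1)$, so \eqref{eq:info} and Fano's inequality give (a). In case (b),
\[
H(w|Y^n,\omega)=H(X^n|Y^n,\omega)\le n\,[h_2(d)+d\log(\alpha-1)+o(1)],
\]
and \eqref{eq:info} gives the claim.

\medskip\noindent\textbf{Step 4: The convex case.}
Let $Q_1,Q_2\in\calA$ have lengths $m_1,m_2$. If $\calQ$ is convex, then $Q_1^{m_2}\times Q_2^{m_1}$ lies in $\calA$, and its function $J(\cdot,Q)$ is the midpoint of those of $Q_1$ and $Q_2$. The closure of $\{J(\cdot,Q):Q\in\calA\}$ is thus compact and convex. The minimax theorem yields
\[
C=\inf_{Q\in\calA}\max_PJ(P,Q)\le\inf_{Q\in\calA}\Gamma(Q).
\]
By~\eqref{eq:net}, some $Q\in\calF$ has $\max_PJ(P,Q)\le C+3\epsilon$. Let $\tilde Q\dfn\E_\pi(Q_\pi)^r$, a law on $\calV^{rm}$. Its mean type is $\bar Q$, and for large $r$,
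\[
h(\tilde Q)\le h(Q)+\frac{\log(m!)}{rm}<\rho.
\]
Take any input law $\Pi$ on $\calX^{rm}$, with block marginals $\Pi_1,\dots,\Pi_r$. Convexity and Lemma~\ref{lem:perm} give
\[
I(\Pi,\tilde Q)\le\E_\pi I(\Pi,(Q_\pi)^r)\le\sum_{j=1}^r\E_\pi I(\Pi_j,Q_\pi)\le rm(C+4\epsilon).
\]
So $\Gamma(\tilde Q)\le C+4\epsilon$. This proves the formula in (c), and Lemma~\ref{lem:strong} applied to $\tilde Q$ gives the strong converse.
\end{proof}

\subsection{Achievability}

Let $B\dfn\lfloor\sqrt{\log n}\rfloor$, and let $L$ be the largest multiple of $k$ with $(B+1)L\le n$. Split the last $BL$ positions into $B$ segments of length $L$. The remaining prefix has length at least $L$ and at most $o(n)$, and for now it carries a fixed letter.

Let $\hat Q[v^n]$ be the empirical law on $\calV^L$ of the $B$ segments of $v^n$. The function $\ell$ of Theorem~\ref{thm:local} satisfies $H(Q)\le\E_Q\ell$, and the right side is linear in $Q$. Therefore \eqref{eq:local} implies
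\begin{equation}
\label{eq:hull}
h(Q)\le\rho+O\bigl(1/\sqrt{\log n}\bigr)\quad\text{for all }Q\in\operatorname{conv}\{\hat Q[v^n]:v^n\in\calL_n(\rho)\}.
\end{equation}
It is essential that this holds on the whole convex hull, because the next lemma uses one decoding metric per convex set.

\begin{lemma}[Coding over segments]
\label{lem:coding}
Suppose that for all large $n$ there are polytopes $K_1,\dots,K_r$ of laws on $\calV^L$, with $r=2^{o(n)}$, whose union contains $\hat Q[v^n]$ for all $v^n\in\calN_n$. Suppose also that a law $\Pi$ on strategies of length $L$ satisfies $I(\Pi,Q)\ge La$ on this union, where $a$ is a constant.

Then for every $R<a$ there are codes of rate $R$ with $\max_w\max_{v^n\in\calN_n}e(w,v^n)\to0$. The key may be taken uniform on any prescribed number $G\ge n^2$ of values. If $\Pi$ is a law on input words, no feedback is used.
\end{lemma}

\begin{proof}
\textbf{Step 1: Smoothing.}
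Suppose that the output of each segment is independently replaced, with probability $1/L$, by a uniform word. This changes error probabilities by at most $B/L\to0$, so it suffices to analyze the channels
\[
\tilde W_Q\dfn(1-1/L)W_Q+\beta^{-L}/L.
\]
Let $\tilde I(Q)$ be the corresponding mutual information under $\Pi$. Revealing whether a replacement took place adds at most one bit. Hence, on each $K_i$,
\[
\tilde I(Q)\ge(1-1/L)I(\Pi,Q)-1\ge La-\log\beta-1.
\]

\medskip\noindent\textbf{Step 2: Metrics.}
Let $Q_i$ minimize $\tilde I$ on $K_i$, and set
\[
g_i(s,y)\dfn\log\frac{\tilde W_{Q_i}(y|s)}{\sum_{s'}\Pi(s')\tilde W_{Q_i}(y|s')},\qquad y\in\calY^L.
\]
Then $|g_i|\le\log(L\beta^L)$. For $Q\in K_i$, the derivative of $\tilde I$ at $Q_i$ in the direction $Q-Q_i$ equals $\sum_{s,y}\Pi(s)[\tilde W_Q-\tilde W_{Q_i}](y|s)\,g_i(s,y)$. It is non-negative, so
\begin{equation}
\label{eq:metric}
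\sum_{s,y}\Pi(s)\tilde W_Q(y|s)\,g_i(s,y)\ge\tilde I(Q_i)\ge La-\log\beta-1.
\end{equation}

\medskip\noindent\textbf{Step 3: Random code and error analysis.}
Let $M=\lceil2^{nR}\rceil$. For each message $w$ and each segment $b$, draw $S_b(w)$ independently from $\Pi$. The decoder chooses a message with the largest score
\[
\max_i\sum_{b=1}^Bg_i(S_b(w),Y_{(b)}).
\]
Fix $\gamma\in(R,a)$, a sequence $v^n\in\calN_n$, and an index $i$ with $\hat Q[v^n]\in K_i$. For the transmitted message, the $i$-th sum has independent terms. Its mean is at least $na-o(n)$, by \eqref{eq:metric} with $Q=\hat Q[v^n]$, and its variance is $O(BL^2)$. By Chebyshev's inequality, the correct score exceeds $n\gamma$ with probability $1-O(1/B)$.

The strategies of any other message are independent of the outputs, and $\sum_s\Pi(s)2^{g_j(s,y)}=1$ for all $j$ and $y$. By Markov's inequality, some wrong score exceeds $n\gamma$ with probability at most $Mr2^{-n\gamma}\to0$. Both estimates are uniform in $w$ and $v^n$.

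\medskip\noindent\textbf{Step 4: Reducing the key.}
As in~\cite{Ahlswede78}, draw $G$ independent codes from this ensemble. By Hoeffding's inequality, for fixed $(w,v^n)$ their average error exceeds its mean by more than $n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. There are only $2^{O(n)}$ pairs $(w,v^n)$, so one choice of $G$ codes serves all of them.
\end{proof}

\begin{theorem}[Achievability]
\label{thm:direct}
For any channel $W$ and the noise sets~\eqref{eq:noise}, every rate $R<C(\calQ,\rho)$ is achievable without feedback, with a key taking $n^2$ values and with error vanishing uniformly in the message. If $W$ is not symmetrizable, every such rate is achievable by deterministic codes without feedback, with $P_e\to0$.
\end{theorem}

\begin{proof}
Write $C=C(\calQ,\rho)$. Choose $\epsilon>0$ with $R<C-2\epsilon$, and choose $\mu$ with $J(\mu,Q)\ge C-\epsilon$ on $\calA$. Let $\Pi\dfn\int P^{L/k}\mu(dP)$. Thus a fresh input law is drawn for each segment.

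For each of the polynomially many $\tau\in\calQ_n$, let $K_\tau$ be the convex hull of the laws $\hat Q[v^n]$ with $v^n\in\calN_n$ and $T(v^n)=\tau$, discarding empty sets. Every $Q\in K_\tau$ satisfies~\eqref{eq:hull} and $\|\bar Q-\tau\|\le(n-BL)/n$. Moreover, $\tau$ is within $o(1)$ of $\calQ$, uniformly over $\calQ_n$. For large $n$, concavity and Lemma~\ref{lem:cont}(c) therefore give
\[
I(\Pi,Q)\ge L\,J(\mu,Q)\ge L(C-2\epsilon).
\]
Lemma~\ref{lem:coding} proves the first claim.

Suppose that $W$ is not symmetrizable. Since $L/\log n\to\infty$, the theorem of~\cite{CN88} provides a deterministic code on the prefix with some number $G\ge n^2$ of messages, whose average error vanishes uniformly over all noise sequences. Regard $(\omega,w)$ as the message, send $\omega$ in the prefix, and send $w$ with the code indexed by $\omega$. The average error is at most the sum of the errors of the two codes.
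\end{proof}

\begin{remark}[Universality of the decoder]
For deterministic channels, the score may be maximized over the metrics of all maps $f$ and of all classes of noise sequences with a given type and a given number of phrases. There are polynomially many such metrics, so the proof is unchanged. The decoder then needs the codebook and its ensemble, but not $f$, $\rho$, or $\calQ_n$.\eoe
\end{remark}

\subsection{Feedback}

\begin{theorem}[Feedback capacity of the LZ ball]
\label{thm:feedback}
Let $W$ be any channel, let $\calN_n=\calL_n(\rho)$ with $\rho>0$, and define
\[
\CF(\rho)\dfn\inf\{\GF(Q):\ m\ge1,\ Q\text{ a law on }\calV^m,\ h(Q)\le\rho\}.
\]
Every $R<\CF(\rho)$ is achievable with feedback and a key taking $n^2$ values. If $R>\CF(\rho)$, then $P_e\to1$ for all codes with feedback and an arbitrary key.
\end{theorem}

\begin{proof}
The function $\CF$ is bounded and non-increasing. It is midpoint convex, by subadditivity applied to $Q_1^{m_2}\times Q_2^{m_1}$. Hence it is continuous on $(0,\infty)$. If $R>\CF(\rho)$, there is thus a law $Q$ with $h(Q)<\rho$ and $\GF(Q)<R$, and Lemma~\ref{lem:strong} applies.

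For the direct part, let $K$ be the convex hull in~\eqref{eq:hull}. By the minimax theorem, with $\Pi$ ranging over laws on strategies,
\[
\max_\Pi\min_{Q\in K}I(\Pi,Q)=L\min_{Q\in K}\GF(Q)\ge L\,\CF(\rho+o(1)).
\]
Continuity and Lemma~\ref{lem:coding}, with $r=1$, complete the proof.
\end{proof}

\section{Explicit Capacity Formulas}
\label{sec:explicit}

In this section $k=1$ and the noise set is $\calL_n(\rho)$, with $\rho>0$.

\subsection{Symbol-Wise Invertible Channels}

\begin{theorem}[Invertible channels]
\label{thm:invertible}
For every symbol-wise invertible channel with noise in $\calL_n(\rho)$,
\begin{equation}
\label{eq:closed}
C(\rho)=\CF(\rho)=\max\{\log\alpha-\rho,\ \CA\}.
\end{equation}
Every smaller rate is achievable by deterministic codes without feedback. At every larger rate, $P_e\to1$ for all codes, including those with feedback and a key.
\end{theorem}

\begin{proof}
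Denote the right side of~\eqref{eq:closed} by $C^*$. By the theorems of Section~\ref{sec:capacity}, it suffices to show that $\CF(\rho)\le C^*$ and to construct the deterministic codes.

\medskip\noindent\textbf{Step 1: A noise law of small support.}
Let $\tau$ attain $\CA$, and let $q_0$ satisfy $D(W_\tau(\cdot|x)\|q_0)\le\CA$ for all $x$. In the manner of channel resolvability~\cite{HV93}, let $Q$ be the empirical law of $A=\lfloor2^{m\rho}\rfloor$ independent samples from $\tau^m$. Then $h(Q)\le\rho$.

Since the channel is deterministic, $AW_Q(y^m|x^m)$ is binomial with mean $AW_{\tau^m}(y^m|x^m)$. Apply \eqref{eq:chernoff} and a union bound over the $\alpha^{2m}$ pairs of words. For large $m$, we obtain a realization of $Q$ with
\begin{equation}
\label{eq:cover}
W_Q(y^m|x^m)\le\max\{6W_{\tau^m}(y^m|x^m),\ m^2/A\}\quad\text{for all }x^m,y^m.
\end{equation}
As this bound is pointwise, it also holds with any strategy $s$ in place of $x^m$.

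\medskip\noindent\textbf{Step 2: Upper bound.}
Let $q\dfn\frac12(q_0^m+\alpha^{-m})$. Fix $\epsilon>0$ and a strategy $s$, and put $\lambda(y^m)\dfn\log[W_Q(y^m|s)/q(y^m)]$. Divide the outputs into three classes.
\begin{itemize}
\item If $W_Q(y^m|s)\le m^2/A$, then $\lambda\le m(\log\alpha-\rho)+O(\log m)$.
\item Otherwise $W_Q(y^m|s)\le6W_{\tau^m}(y^m|s)$. If, in addition, $W_{\tau^m}(y^m|s)\le2^{m(\CA+\epsilon)}q_0^m(y^m)$, then $\lambda\le m(\CA+\epsilon)+\log12$.
\item The remaining outputs have probability $o(1)$ under $W_{\tau^m}(\cdot|s)$, uniformly in $s$, by Azuma's inequality as in Lemma~\ref{lem:strong}. Their probability under $W_Q(\cdot|s)$ is at most six times as large, and on them $\lambda\le m\log\alpha+1$.
\end{itemize}
Thus $D(W_Q(\cdot|s)\|q)\le m(C^*+\epsilon)+o(m)$, uniformly in $s$. By~\eqref{eq:dual}, $\CF(\rho)\le C^*$.

\medskip\noindent\textbf{Step 3: Deterministic codes for $R<\CA$.}
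Suppose that~\eqref{eq:sym} holds, and average it over a uniform $x'$. Invertibility gives $\sum_{x'}W(y|x',v)=1$, so the right side becomes $1/\alpha$. The left side becomes $W_\sigma(y|x)$, where $\sigma$ is the average of the laws $U(\cdot|x')$. Hence $\CA=0$. Therefore, if $\CA>0$, the channel is not symmetrizable, and the codes of~\cite{CN88} achieve every $R<\CA$.

\medskip\noindent\textbf{Step 4: Deterministic codes for $R<\log\alpha-\rho$.}
We use the sequential exposure of codewords familiar from~\cite{CN88}. Draw $M=\lceil2^{nR}\rceil$ independent uniform codewords $X(1),\dots,X(M)$. Let $F_j\dfn\{f(X(j),v^n):v^n\in\calL_n(\rho)\}$, with $f$ applied symbol by symbol. The decoder outputs $j$ if $F_j$ is the only one of these sets that contains $y^n$. By~\eqref{eq:size}, $p\dfn M|\calL_n(\rho)|\alpha^{-n}$ is exponentially small.

Fix $v^n\in\calL_n(\rho)$. Message $i$ fails only if $f(X(i),v^n)$ lies in $\bigcup_{j<i}F_j$ or in $\bigcup_{j>i}F_j$. The word $f(X(i),v^n)$ is uniform, so the first event has conditional probability at most $p$ given the earlier codewords. The number of indices $i$ for which it occurs is thus stochastically dominated by a binomial variable with parameters $(M,p)$. Exposing the codewords in reverse order gives the same for the second event.

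By~\eqref{eq:chernoff}, for large $n$, the probability that more than $2M/n$ messages fail is at most $2\cdot2^{-M/n}$. This is less than $\nu^{-n}$, so a single codebook has $P_e\le2/n$.
\end{proof}

\begin{remark}[Both terms are needed]
\label{rem:swap}
For a group-additive channel with $\calV=\calX$, we have $\CA=0$. Now let $\calX=\calY=\calV=\{0,1,2\}$, and let $f(\cdot,v)$ exchange $0$ and $v$ and fix the other letters. An input uniform on $\{1,2\}$ is received intact unless it equals $v$, in which case the output is $0$. That event has probability at most $1/2$, so $\CA\ge1/2$. The capacity equals $\log3-\rho$ up to $\rho=\log3-\CA$, and is constant from there on.\eoe
\end{remark}

\subsection{Noise-Revealing Channels}

\begin{theorem}[Noise-revealing channels]
\label{thm:revealing}
For every noise-revealing channel with noise in $\calL_n(\rho)$,
\[
C(\rho)=\max_P\min\sum_{u=1}^3p_u\,I(P,\tau_u),\qquad
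\CF(\rho)=\min\sum_{u=1}^3p_u\,\Gamma(\tau_u).
\]
Both minima are over probability vectors $(p_u)$ and laws $\tau_u$ on $\calV$ with $\sum_up_uH(\tau_u)\le\rho$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
The law $Q=\sum_up_u\tau_u^m$ has $h(Q)\le\rho+(\log3)/m$. By convexity and subadditivity, $\GF(Q)\le\sum_up_u\Gamma(\tau_u)$. Using also concavity in the input law, $J(\mu,Q)\le\sum_up_uI(P,\tau_u)$, where $P$ is the mean of $\mu$. Let $m\to\infty$, and use the continuity of $\CF$ and Lemma~\ref{lem:cont}(c).

\emph{Lower bounds.}
Let $V^m\sim Q$ with $h(Q)\le\rho$, and let $\tau_t$ be the conditional law of $V_t$ given $V^{t-1}$. Then $\sum_t\E H(\tau_t)=H(Q)\le m\rho$.

Draw $X_t$ afresh from a law $P_t$. Without feedback, take $P_t=P$. With feedback, let $P_t$ attain $\Gamma(\tau_t)$, which is possible because $(X^{t-1},Y^{t-1})$ determines $V^{t-1}$. Making all random choices in advance defines a random strategy $S$ independent of $V^m$. We have $H(Y^m|S)\le H(Q)$. Since each $f(x,\cdot)$ is one-to-one,
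\[
H(Y_t|Y^{t-1})\ge H(Y_t|X^{t-1},V^{t-1})=\E\,[I(P_t,\tau_t)+H(\tau_t)].
\]
Hence $I(S;Y^m)\ge\sum_t\E I(P_t,\tau_t)$. Finally, the average of the points $(H(\tau_t),I(P_t,\tau_t))$ over $t$ and $V^{t-1}$ is a convex combination of three of them, by Carath\'eodory's theorem.
\end{proof}

\begin{remark}[Feedback can increase the capacity]
Let $\calX=\calV=\{0,1,2\}$ and $f(x,v)=(v,\mathbf 1\{x=v\})$. Then $I(P,\tau)=\sum_v\tau(v)h_2(P(v))$, so
\[
C(\rho)=\max_P\min_vh_2(P(v))=h_2(1/3).
\]
The uniform $P$ gives $I(P,\tau)=h_2(1/3)$ for every $\tau$. The gradient in $P$ at that point is $h_2'(1/3)\,\tau$, so the uniform $P$ is optimal only if $\tau$ is uniform. Consequently $\CF(\rho)>C(\rho)$ for all $0<\rho<\log3$.\eoe
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Empirical Maximin Expressions}
\label{sec:compare}

For a deterministic channel, the empirical capacity of~\cite{M26} is
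\[
\hat C_k(\calN)=\max_{x^n}\min_{v^n\in\calN}\hat I_k(x^n;y^n),
\]
where $\hat I_k$ is the empirical mutual information of $k$-blocks, per symbol. The expression $C_k(\calN)$ replaces the conditional empirical entropy by the blockwise conditional LZ complexity. The latter is a code length up to a per-symbol redundancy $\epsilon_k$ that vanishes as $k\to\infty$~\cite{Ziv85}, so $C_k\le\hat C_k+\epsilon_k$. (At fixed $k$ this redundancy must be subtracted from the achievable rate of~\cite{M26}, since $C_1\to\log\alpha$ for every channel.)

For all noise sets of the form~\eqref{eq:noise},
\begin{equation}
\label{eq:compare}
\limsup_n\hat C_k(\calN_n)\le\max_P\min_{\tau\in\calQ}J(P,\tau)\le C(\calQ,\rho).
\end{equation}
For the first inequality, apply Lemma~\ref{lem:embed} to $\tau^{[m]}$, with $m$ large and $\tau$ in a finite net of $\calQ$. For any fixed $x^n$, Chebyshev's inequality shows that the joint type of $(x^n,V^n)$ is within $\theta+o(1)$ of $T(x^n)\times\tau$ with high probability. Then let $\theta\to0$ and refine the net. For the second inequality, independence of the input blocks and convexity give $J(P,Q)\ge J(P,\bar Q)$. By concavity in $P$, the second inequality is an equality if $\rho\ge\log\nu$.

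Thus Theorem~\ref{thm:direct} attains the rates of~\cite{M26}, and it attains them for the LZ ball too. Both inequalities in~\eqref{eq:compare} can be strict. For the channel of Remark~\ref{rem:swap} with $\calN=\calV^n$, the choice $v^n=x^n$ gives $\hat C_k=0$, while the capacity is at least $1/2$. For a group-additive channel and the LZ ball with $\rho<\log\alpha$, the middle term is zero for every $k$, while the capacity is $\log\alpha-\rho$. Under the average error criterion, therefore, the bound $C_k$ does not extend to arbitrary decoders.

\subsection{Can Shared Randomness Always Be Removed?}

For invertible channels and the LZ ball it can, by Theorem~\ref{thm:invertible}. For invertible channels and general permutation-closed sets it cannot. The following example uses the symmetrization argument of~\cite{CN88}.

Let $A$ be a set of size $a=2^{10}$, and let $\calY$ consist of its subsets of size one or two. Let $\calX$ be the disjoint union of $A$ and a set $Z$, with $|\calX|=|\calY|=\alpha$. Let $\calV$ consist of all bijections $\calX\to\calY$, and put $f(x,v)=v(x)$. For $u\in A$, let $\calV_u$ be the set of bijections with $v(x)=\{x,u\}$ for all $x\in A$. The noise set consists of the sequences with at least $n/2$ letters in $\bigcup_u\calV_u$.

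Take $x^n\in A^n$ with a nearly uniform $k$-block type. Whenever $v_t\in\bigcup_u\calV_u$, the output leaves at most two candidates for $x_t$. Allowing one more bit for the indicator of this event, the conditional empirical entropy of $x^n$ given $y^n$ is at most $\frac32+\frac12\log a$ per symbol. So $\liminf_n\hat C_k\ge\frac12\log a-\frac32=3.5$ for every $k$, and by~\eqref{eq:compare} randomized codes achieve every $R<3.5$.

We claim that deterministic codes without feedback achieve no rate above $3$. For $u\in A$, let $U(\cdot|u)$ be uniform on $\calV_u$. For all $z\in Z$, let $U(\cdot|z)$ be one law on bijections under which each $x\in A$ goes to a uniform set not containing $x$, and all letters of $Z$ have the same output law. It exists by the Birkhoff--von Neumann theorem: the rows prescribed for $A$ have column sums at most $a/(\alpha-a)\le1$, so equal rows for $Z$ complete them to a doubly stochastic matrix.

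Then~\eqref{eq:sym} holds. For $x,x'\in A$, both sides are concentrated on $\{x,x'\}$. For $x\in A$ and $x'\in Z$, both are uniform on the sets not containing $x$. For $x,x'\in Z$, they agree by construction.

Let $M_0$ be the number of messages whose codewords have at least $n/2$ letters in $A$. Passing such a codeword through $U$ gives admissible noise. For two such messages $i\ne j$, sending $i$ with the noise derived from $j$ gives the same output law as sending $j$ with the noise derived from $i$. The two error probabilities sum to at least one, and averaging gives $P_e\ge(M_0-1)/(2M)$. So if $P_e\to0$, the average input law of the code satisfies $P(A)\le\frac12+o(1)$.

Now let the noise be i.i.d., uniform on $\calV_u$ (for one fixed $u$) with probability $\gamma>\frac12$, and uniform on $\calV$ otherwise. It is admissible with probability tending to one. Even if the receiver is told which case occurred, the mutual information per letter is at most $\gamma[1+P(A)\log a]$. Fano's inequality, with $\gamma\downarrow\frac12$, gives $R\le\frac12+\frac14\log a=3$.

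\subsection{One Input Distribution Is Not Enough}

The supremum in~\eqref{eq:cap} cannot in general be restricted to point masses. Let $a\ge17$, let $\mathbb F$ be the field with $2^a$ elements, and take the LZ ball with $\rho=a/4$. The input $(b,x)$ and the noise $(b',z)$ lie in $\{0,1\}\times\mathbb F$. The output is $x$ if $b=b'=0$, it is $x+z$ if $b=b'=1$, and it is an erasure if $b\ne b'$.

Let $P_b$ have first component $b$ and a uniform second component. Let $\theta$ be the expected frequency of $b'=1$ under $Q\in\calA$. Then $J(P_0,Q)=(1-\theta)a$ and $J(P_1,Q)\ge\theta a-\rho$. Mixing $P_0$ and $P_1$ equally shows that $C(\rho)\ge3a/8$.

Now fix any single $P$, and let $p=P(b=1)$ and $m=2^a$. Let $z^m$ be a uniform word of a Reed--Solomon code of dimension $m/4$. Its entropy is $m\rho$, and any $m/4$ of its letters are independent and uniform. Let $b'=1$ exactly in the first $j$ positions, where $j=m$ if $p<\frac12$, and $j=\lfloor m/(4p)\rfloor$ otherwise. If $N_i$ counts the positions with $b=b'=i$, then conditioning on $b^m$ gives
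\[
mJ(P,Q)\le m+a\,\E\bigl[N_0+(N_1-m/4)^+\bigr]\le m+a\bigl[m/4+1+\sqrt m/2\bigr].
\]
Here we used $(1-\frac1{4p})(1-p)\le\frac14$ and $\operatorname{Var}N_1\le m/4$. Hence $\inf_{Q\in\calA}J(P,Q)\le a/4+2<3a/8$ for every $P$. Varying the input law secretly from segment to segment thus raises the rate in this example.

\subsection{Open Problems}

The general formulas for $C(\rho)$ and $\CF(\rho)$ are multi-letter, and we do not know whether they have single-letter forms for all channels. The deterministic-code capacity of the LZ ball also remains open for symmetrizable channels that are not symbol-wise invertible.

\end{document}
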